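# Error Bounds for Convex Inequalities: Deep Normals at Almost Every Point Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a closed proper convex function on $\mathbb R^n$ with nonempty solution set $S=\{f\le0\}$. Lewis and Pang characterized the global error bound for $S$ by a uniform lower bound on the derivative of $f$ along every unit normal at every zero of $f$. We show that far fewer tests suffice. Fix $\rho\in[0,1)$, and stratify $S$ by the dimension of its normal cones. It is enough to test the unit normals at distance more than $\rho$ from the relative boundary of their cone, and to do so at almost every point of each stratum. The error bound constant then grows by a factor of at most $(1-\rho^2)^{-(n-1)/2}$, and this factor is best possible for every $n$ and $\rho$. No constraint qualification or boundedness is assumed. If $f$ is finite and has bounded subgradients on its zero set, one suitable direction per point suffices, together with a positivity condition at one relative interior point. For finite $f$ we also characterize local error bounds by this positivity condition and the normal derivative at almost every relative boundary point.

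## 1 Introduction

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is a closed proper convex function whose solution set $S\equiv\{x:f(x)\le0\}$ is nonempty. We study the *global error bound*

$$\operatorname{dist}(z,S)\le\gamma f(z)_+\quad\text{for all } z\in\mathbb R^n, \tag{1}$$

where $\gamma>0$, the norm is Euclidean and $a_+\equiv\max(a,0)$. Write $N(x)$ for the normal cone of $S$ at $x$. The main theorem of Lewis and Pang [13, Theorem 1] says that (1) holds if and only if

$$f'(x;d)\ge\gamma^{-1}\|d\| \tag{2}$$

for every $x\in f^{-1}(0)$ and every $d\in N(x)$. Our aim is to deduce an error bound from (2) on a much smaller set of pairs $(x,d)$, for the same class of functions, and to find the exact cost of doing so.

Define the *depth* of a unit normal as its distance to the relative boundary of its normal cone, and as $1$ if that cone is a subspace. Theorem 1 shows that, for any $\rho<1$, only normals of depth greater than $\rho$ need to be tested, and only at almost every point of each stratum of $S$. For $\rho=0$ we get the conclusion of Lewis and Pang, with the same constant, from a weaker hypothesis. For $\rho$ near $1$, all points are discarded except those whose normal cone is a subspace or nearly a half-space of its span. At points of the second kind only a narrow cap of directions remains. The constant grows by a factor of at most $(1-\rho^2)^{-(n-1)/2}$, which cannot be improved.

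Theorem 2 treats finite functions with bounded subgradients on their zero set. For these, "every normal" can be replaced by "some normal whose negative is tangent to $S$", provided that a positivity condition holds at one relative interior point. Theorem 3 strengthens the constrained result [13, Theorem 2]. Section 4 treats local error bounds, solution sets with interior, and Hölderian bounds for bounded solution sets.

We briefly review earlier work. The subject goes back to Hoffman [9] and Robinson [16], and conditions like (2) appear in the theory of weak sharp minima of Burke and Ferris [6]. Klatte and Li [12] related (2) to asymptotic constraint qualifications. Zălinescu [20], Burke and Deng [4, 5] and Zheng and Ng [21] developed the theory in normed spaces, including the dual condition (5) below. Hu [10] studied that condition through the ends of the subdifferential. Azé and Corvellec [3] characterized error bounds by slopes at infeasible points; see Han [8] for a recent treatment.

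Several authors have reduced the work of verification. W. Li [15] removed the need for a uniform constant in local error bounds for finitely many differentiable convex inequalities. Huang and Wei [11] and M. Li, Meng and Yang [14] showed that data at one point determine the local constant, under hypotheses that make $S$ locally a cone. Closest in purpose to our work, Zheng and Ng [22] restricted the dual condition to a recession core of $S$, a generalization of the set of extreme points. Their condition still involves the whole normal cone at each retained point. We know of no earlier reduction by depth, or to almost every point.

## 2 Preliminary Discussion

We follow the notation of [17]. The closed unit ball is $\mathbb B$, the projection onto $S$ is $\Pi$, the tangent cone at $x\in S$ is $T(x)$, and $\mathcal H^j$ is $j$-dimensional Hausdorff measure. Let $m\equiv\dim S$, and let $M$ be the subspace parallel to the affine hull of $S$. Put

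$$W(x)\equiv\operatorname{span}N(x),\qquad P(x)\equiv T(x)\cap W(x).$$

Then $P(x)$ is the polar of $N(x)$ within $W(x)$. It is a pointed cone, and it is nonzero exactly when $x\in\operatorname{rb}S$.

The *depth* of a nonzero $d\in N(x)$ is $\delta(x;d)\equiv1$ if $x\in\operatorname{ri}S$. If $x\in\operatorname{rb}S$, it is

$$\delta(x;d)\equiv\frac{\operatorname{dist}(d,\operatorname{rb}N(x))}{\|d\|}=\min\left\{\frac{-\langle u,d\rangle}{\|d\|}:u\in P(x),\ \|u\|=1\right\}. \tag{3}$$

The two expressions agree because the ball in $W(x)$ with center $d$ and radius $r$ lies in $N(x)$ if and only if $\langle u,d\rangle+r\le0$ for all unit $u\in P(x)$. Depth takes values in $[0,1]$ and is continuous in $d$. At a right-angled corner of a planar set, for example, no normal has depth above $1/\sqrt2$.

The *strata* of $S$ are the sets $S_k\equiv\{x\in S:\dim N(x)=k\}$. A set $Z\subseteq S$ is *negligible* if $\mathcal H^{n-k}(Z\cap S_k)=0$ for every $k$. When no measure is named, *almost every* means outside a negligible set. Since $\mathcal H^0$ is counting measure, a negligible set contains no point of $S_n$.

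The lowest stratum is $S_{n-m}=\operatorname{ri}S$. Points of $S_{n-m+1}$ are called *regular*. At such a point $N(x)=M^\perp+\mathbb R_+\nu(x)$ for a unique unit vector $\nu(x)\in M$.

We shall use a classical fact of Anderson and Klee [1]:

$$\mathcal H^{n-k}(\{x\in S:\dim N(x)>k\})=0,\qquad 0\le k\le n. \tag{4}$$

Indeed, if $\dim N(x)>k$, then $x+N(x)=\Pi^{-1}(x)$ contains a point with $k+1$ rational coordinates. So the set in (4) is covered by the images of countably many $(n-k-1)$-dimensional flats under the nonexpansive map $\Pi$. In particular, $\mathcal H^{m-1}$-almost every point of $\operatorname{rb}S$ is regular.

Two examples show the limits of any reduction.

**Example 1.** Corners cannot simply be ignored. On $\mathbb R^3$ let

$$f(x)\equiv\sqrt{x_1^2+x_2^2}-x_2+|x_3|-1 .$$

This function is Lipschitz, and $f(0)<0$. At each $x\in f^{-1}(0)$ it has a subgradient $y$ with $|y_3|=1$. Then $y\in N(x)$ and $f'(x;y/\|y\|)\ge\|y\|\ge1$. The normal cones are pointed, so by (3) normals of depth $1$ occur only where $N(x)$ is a ray. Thus (2) holds with $\gamma=1$ for every normal of depth $1$.

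However, the points $z^j\equiv(2j,j^2/2,0)$ satisfy $f(z^j)\le3$, while $\operatorname{dist}(z^j,S)\to\infty$ because $S\subseteq\{x:x_1^2\le2x_2+1\}$. So there is no global error bound.

**Example 2.** One direction per point need not suffice. On $\mathbb R^2$ let $f(x)\equiv x_2$ if $x_2\ge((x_1)_+)^2$, and $f(x)\equiv\infty$ otherwise. Then $S=(-\infty,0]\times\{0\}$. Inequality (2) holds with $\gamma=1$ for all normals at points of $\operatorname{ri}S$. At the origin, $f'(0;\nu(0))=\infty$. Yet the points $(t,t^2)$, $t>0$, have residual $t^2$ and distance at least $t$ from $S$.

Finally we set up the dual side. Let $g\equiv f_+$. For $x\in S$ let $D(x)\equiv\partial g(x)$, and let $h(x;\cdot)$ be its support function. The set $D(x)$ is closed and convex, $0\in D(x)\subseteq N(x)$, and the graph of $D$ is closed. For $\alpha>0$, call $x\in S$ *$\alpha$-good* if

$$N(x)\cap\alpha\mathbb B\subseteq D(x). \tag{5}$$

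We record three simple facts.

* **(F1)** For $x\in S$ and $0\ne d\in N(x)$, we have $f'(x;d)=g'(x;d)$, and this value is $\infty$ if $f(x)<0$. Indeed, $f(x+td)>0$ for all $t>0$. If $f(x)<0$, convexity then forces $f(x+td)=\infty$.
* **(F2)** If $\Pi(z)$ is $\alpha$-good, then $\alpha\operatorname{dist}(z,S)\le g(z)$. This is the subgradient inequality for the normal of length $\alpha$ in the direction $z-\Pi(z)$.
* **(F3)** If the inequality in (1) holds near $x\in S$, then (2) holds for all $d\in N(x)$. This follows from $\operatorname{dist}(x+td,S)=t\|d\|$.

## 3 Main Results

We treat arbitrary $f$ first, then functions with bounded subgradients, and then systems with an additional set constraint.

### 3.1 The unconstrained case

**Theorem 1.** *Let $f$ be a closed proper convex function with $S\neq\emptyset$. Let $\gamma>0$, $\rho\in[0,1)$ and $\ell\equiv\min(\dim S,n-1)$. Consider the following statements.*

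*(a) The error bound (1) holds with constant $\gamma$.*

*(b) For almost every $x\in f^{-1}(0)$, inequality (2) holds for all nonzero $d\in N(x)$ with $\delta(x;d)>\rho$.*

*(c) The error bound (1) holds with constant $\gamma(1-\rho^2)^{-\ell/2}$.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). For every $n$ and $\rho$ there is a polyhedral function with $\dim S=n$ that satisfies (b) and for which the constant in (c) is the least possible.*

We prove the theorem by induction over the strata, using three lemmas. The first approximates a normal on a low-dimensional face by normals from low strata. It is a local form of known results in convex geometry: Asplund's theorem on $k$-extreme points [2], and the description of the supports of area measures in [18, Section 4.5]. We need it for unbounded sets, so we give a direct proof by a standard tilting argument.

**Lemma 1.** *Let $0\le k<n$ and $x\in S$, and let $d$ lie in a face $G$ of $N(x)$ with $\dim G\le k$. Let $\mathcal H^{n-k}(Y)=0$. Then there are $x^j\in S\setminus Y$ and $d^j\in N(x^j)$ with $\dim N(x^j)\le k$ and $(x^j,d^j)\to(x,d)$.*

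**Proof.** By (4) we may assume that $Y$ contains every point whose normal cone has dimension above $k$. Translate so that $x=0$. The function

$$\varphi(z)\equiv\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,S)^2$$

is differentiable, with gradient $\Pi$. It is nonnegative, and it vanishes exactly on $N(0)$.

Choose a subspace $V$ of dimension $n-k$ with $V\cap\operatorname{span}G=\{0\}$. Fix $\varepsilon>0$ and put

$$\Sigma\equiv\{v\in V:\|v\|=\varepsilon\},\qquad\Sigma_0\equiv\{v\in\Sigma:d+v\in N(0)\}.$$

The origin is not in the convex hull of $\Sigma_0$. Otherwise $d$ would be a convex combination, with positive weights, of points $d+v_i\in N(0)$ with $v_i\in\Sigma$. These points would lie in the face $G$, which forces $v_i=0$. Since $\Sigma_0$ is compact, there is $w\in V$ with $\langle w,v\rangle<0$ for all $v\in\Sigma_0$.

On the compact set $\{v\in\Sigma:\langle w,v\rangle\ge0\}$, the function $\varphi(d+v)$ is positive. Hence, for some small $t>0$, we have $\varphi(d+v)>\langle tw,v\rangle$ on all of $\Sigma$. By compactness,

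$$\varphi(d+v)>\langle p,v\rangle\quad\text{for all }v\in\Sigma$$

whenever $p$ lies in some neighborhood $O$ of $tw$ in $V$.

Let $Q$ be the orthogonal projection onto $V$. The set $Q(Y)$ is Lebesgue null in $V$, so we can choose $p\in O\setminus Q(Y)$. The function $v\mapsto\varphi(d+v)-\langle p,v\rangle$ is zero at the origin and positive on $\Sigma$. It therefore attains its minimum over $V\cap\varepsilon\mathbb B$ at a point $v$ with $\|v\|<\varepsilon$, and there $Q\,\Pi(d+v)=p$.

Consequently $x'\equiv\Pi(d+v)$ is not in $Y$, and $d'\equiv d+v-x'$ belongs to $N(x')$. Since $\Pi(d)=0$, we have $\|x'\|<\varepsilon$ and $\|d'-d\|<2\varepsilon$. Q.E.D.

**Lemma 2.** *Let $\alpha>0$ and $1\le k\le n$.*

*(a) If all points with $\dim N(x)\le k$ outside an $\mathcal H^{n-k}$-null set are $\alpha$-good, then all points with $\dim N(x)\le k$ are $\alpha$-good.*

*(b) If all points with $\dim N(x)<k$ are $\alpha$-good, then $\operatorname{rb}N(x)\cap\alpha\mathbb B\subseteq D(x)$ for every $x\in S_k$.*

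**Proof.** Since $D(x)$ is closed, it suffices in both parts to consider normals $d$ with $\|d\|<\alpha$. Part (a) is trivial if $k=n$; otherwise apply Lemma 1 with $G=N(x)$. In part (b), $d$ lies in a proper face of $N(x)$, and we apply Lemma 1 with $k-1$ in place of $k$. In both cases $d^j\in D(x^j)$ for large $j$. The graph of $D$ is closed, so $d\in D(x)$. Q.E.D.

The third lemma says that if the relative boundary of a normal cone is under control, then any failure of (5) shows up along a deep normal.

**Lemma 3.** *Let $x\in S$ and $0<\alpha\le\beta$. Suppose that $\operatorname{rb}N(x)\cap\beta\mathbb B\subseteq D(x)$ and that $x$ is not $\alpha$-good. Then there is a unit vector $d\in N(x)$ with*

$$f'(x;d)<\alpha\qquad\text{and}\qquad\delta(x;d)>\sqrt{1-\alpha^2/\beta^2}.$$

**Proof.** We omit $x$ from $N,W,D$ and $h$. Take $y\in N\setminus D$ with $\|y\|\le\alpha$. Separation within $W$ gives a unit vector $e\in W$ with

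$$0\le h(e)<c\equiv\langle e,y\rangle\le\alpha .$$

The segment from $y$ to $ce$ lies in $W\cap\alpha\mathbb B$, and $\langle e,\cdot\rangle=c$ on it. So the segment misses $D$, and hence it misses $\operatorname{rb}N$. As it starts in $N$, it lies in $\operatorname{ri}N$. Therefore $e\in\operatorname{ri}N$.

Put $\sigma\equiv h(e)/\beta<\alpha/\beta$. Every unit $u\in\operatorname{rb}N$ satisfies $\beta u\in D$, and so $\langle u,e\rangle\le\sigma$. Thus

$$\|e-tu\|^2\ge1-2t\sigma+t^2\ge1-\sigma^2\quad\text{for all }t\ge0 .$$

It follows that $\delta(x;e)>\sqrt{1-\alpha^2/\beta^2}$. This also holds if $\operatorname{rb}N$ contains no unit vector, because the depth is then $1$.

It remains to pass from $h$ to $f'$. The function $h$ is the closure of the proper convex function $g'(x;\cdot)$, so the two agree on $\operatorname{ri}(\operatorname{dom}h)$ [17, Theorems 23.2 and 7.4, Corollary 7.4.1]. Since $D\subseteq W$, the set $\operatorname{ri}(\operatorname{dom}h)$ is invariant under translation by $W^\perp$. It therefore contains some $w\in W$.

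For small $t>0$, the vector $e_t\equiv(1-t)e+tw$ is nonzero and lies in $N\cap\operatorname{ri}(\operatorname{dom}h)$. By (F1),

$$f'(x;e_t)=h(e_t)\le(1-t)h(e)+th(w).$$

So $d\equiv e_t/\|e_t\|$ satisfies both required inequalities when $t$ is small enough. Q.E.D.

**Proof of Theorem 1.** (a) $\Rightarrow$ (b). This is (F3).

(b) $\Rightarrow$ (c). Let $Z$ be the negligible set in (b). By (F1), statement (b) holds automatically where $f(x)<0$, so it holds at every $x\in S\setminus Z$. Put

$$s\equiv\sqrt{1-\rho^2},\qquad k_0\equiv\max(n-m,1),\qquad\alpha_k\equiv\gamma^{-1}s^{k-k_0}.$$

We claim that, for $k_0\le k\le n$, every point with $\dim N(x)\le k$ is $\alpha_k$-good.

Let $k=k_0$. Points with $\dim N(x)<k_0$ have $N(x)=\{0\}$ and are trivially good. If $x\in S_{k_0}\setminus Z$, then $N(x)$ is a subspace or a ray. Hence $\operatorname{rb}N(x)\subseteq\{0\}$, and every nonzero normal has depth $1$. By (b) and Lemma 3 with $\alpha=\beta=\gamma^{-1}$, the point $x$ is $\alpha_{k_0}$-good. Lemma 2(a) extends this to all of $S_{k_0}$.

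Now let $k>k_0$, assume the claim for $k-1$, and take $x\in S_k\setminus Z$. By Lemma 2(b),

$$\operatorname{rb}N(x)\cap\alpha_{k-1}\mathbb B\subseteq D(x).$$

If $x$ were not $\alpha_k$-good, Lemma 3 would give a unit normal $d$ with $\delta(x;d)>\sqrt{1-s^2}=\rho$ and $f'(x;d)<\alpha_k\le\gamma^{-1}$. This contradicts (b). Points of the lower strata are $\alpha_k$-good because $\alpha_k\le\alpha_{k-1}$. Lemma 2(a) completes the induction.

Thus every point of $S$ is $\alpha_n$-good. Since $n-k_0=\ell$, statement (c) follows from (F2).

*Sharpness.* By scaling, take $\gamma=1$. For $\rho=0$, use a linear function with unit gradient. For $\rho>0$, define

$$f(x)\equiv w_1x_1+\sum_{i=2}^nw_i|x_i|,\qquad w_1\equiv s^{n-1},\quad w_i\equiv\rho s^{n-i}\ \ (i\ge2).$$

Induction on $i$ gives $w_1^2+\dots+w_i^2=s^{2(n-i)}$. The function $f$ takes negative values, so $\dim S=n$, and $N(x)=\mathbb R_+\partial f(x)$ for $x\in f^{-1}(0)$ [17, Corollary 23.7.1].

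Fix such an $x$. Let $I\equiv\{i\ge2:x_i=0\}$, and let $e_1,\dots,e_n$ be the standard basis. Then

$$\partial f(x)=a+\sum_{j\in I}[-w_j,w_j]e_j,\qquad a\equiv w_1e_1+\sum_{j\ge2,\ j\notin I}\operatorname{sign}(x_j)w_je_j .$$

If $I$ is empty, then $a$ is the only unit normal at $x$, and $f'(x;a)=1$.

Otherwise let $i\equiv\min I$. Then $\|a\|\ge s^{n-i+1}$, so $w_i/\|a\|\le\rho/s$. Hence both unit vectors $-\rho a/\|a\|\pm se_i$ belong to $P(x)$. By (3), every unit $d\in N(x)$ satisfies

$$\delta(x;d)\le\rho\,\langle a/\|a\|,d\rangle-s|d_i|\le\rho .$$

So no test is required at $x$, and (b) holds with $\gamma=1$.

Finally, $e_1\in N(0)$. Thus $\operatorname{dist}(e_1,S)=1$, while $f(e_1)=s^{n-1}$. No constant below $s^{-(n-1)}$ can work. Q.E.D.

**Remarks.** For $\rho=0$, statements (a), (b) and (c) are equivalent, and (b) involves only the relative interiors of the normal cones. This contains [13, Theorem 1]. Example 1 shows that the test $\delta(x;d)>\rho$ cannot be replaced by $\delta(x;d)=1$.

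The proof is local, because the points in Lemma 1 converge to $x$. If (b) is assumed only in an open set $U$, the same induction, restricted to $U$, shows that every point of $S\cap U$ is $\alpha_n$-good. The bound in (c) then holds at every $z$ with $\Pi(z)\in U$.

The theorem also describes every possible failure of the error bound.

**Corollary 1.** *Let $Z\subseteq S$ be negligible. There is no global error bound if and only if there are points $x^j\in f^{-1}(0)\setminus Z$ and unit vectors $d^j\in N(x^j)$ with*

$$\delta(x^j;d^j)\to1\qquad\text{and}\qquad f'(x^j;d^j)\to0 .$$

**Proof.** Such sequences exclude (1), by (F3). Conversely, if (1) fails for every $\gamma$, then (b) fails with exceptional set $Z$, $\rho=1-1/j$ and $\gamma=j$, for every $j\ge1$. Q.E.D.

### 3.2 One direction at each point

Suppose now that $f$ is finite valued, so that $g'(x;\cdot)=h(x;\cdot)$ for $x\in S$. Fix $x^0\in\operatorname{ri}S$ and consider the condition

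$$f'(x^0;d)>0\quad\text{for all nonzero }d\in M^\perp. \tag{6}$$

It is vacuous if $S$ has interior. For $x\in\operatorname{ri}S$ we have $D(x)\subseteq N(x)=M^\perp$, and each $y\in M^\perp$ defines a linear function that is constant on $S$. Hence $D(x)$ is the same set for all $x\in\operatorname{ri}S$, and (6) does not depend on the choice of $x^0$.

If (6) holds, then by compactness $f'(x^0;\cdot)$ is bounded below by some $\beta_0>0$ on the unit sphere of $M^\perp$. Lemma 3 then shows that

$$\text{every point of }\operatorname{ri}S\text{ is }\beta_0\text{-good.} \tag{7}$$

**Theorem 2.** *Let $f$ be a finite convex function with $S\ne\emptyset$ and $\partial f(f^{-1}(0))$ bounded, and let $\rho\in[0,1)$. A global error bound holds if and only if (6) holds and there is $\alpha>0$ with the following property. At almost every $x\in\operatorname{rb}S$ that has a normal of depth greater than $\rho$,*

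$$f'(x;d)\ge\alpha\quad\text{for at least one unit vector }d\in N(x)\cap(-T(x)). \tag{8}$$

**Proof.** By (F3), necessity follows once we know that $N(x)\cap(-T(x))\ne\{0\}$ for $x\in\operatorname{rb}S$. Let $q$ be the point of least norm in the convex hull of the unit vectors of $P(x)$. Since $P(x)$ is pointed, $q\neq0$. Also $\langle q,u\rangle\ge\|q\|^2$ for all unit $u\in P(x)$. Hence $-q\in N(x)\cap(-T(x))$.

For sufficiency, let $\partial f(f^{-1}(0))\subseteq L\mathbb B$, and let $Z$ be the negligible set in the hypothesis. We use induction over the strata, starting from (7). Let $k>n-m$, and suppose that all points with $\dim N(x)<k$ are $\beta$-good. Put

$$\beta'\equiv\min\left\{\beta\sqrt{1-\rho^2},\ \frac{\alpha}{1+\sqrt2L/\beta}\right\}.$$

Suppose that some $x\in S_k\setminus Z$ is not $\beta'$-good. Lemmas 2(b) and 3 give a unit vector $e\in N(x)$ with

$$f'(x;e)<\beta',\qquad\delta(x;e)>\sqrt{1-(\beta'/\beta)^2}\ge\rho .$$

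In particular $f(x)=0$, and there is a vector $d$ as in (8). Since $-d\in P(x)$, formula (3) gives

$$\langle d,e\rangle\ge\delta(x;e)\ge\delta(x;e)^2>1-(\beta'/\beta)^2 .$$

Thus $\|d-e\|<\sqrt2\beta'/\beta$. The function $f'(x;\cdot)$ is $L$-Lipschitz, so

$$\alpha\le f'(x;d)\le f'(x;e)+L\|d-e\|<\beta'(1+\sqrt2L/\beta)\le\alpha,$$

which is impossible.

By Lemma 2(a), all points with $\dim N(x)\le k$ are $\beta'$-good. After at most $m$ steps we can apply (F2). Q.E.D.

**Remarks.** Example 1 shows that $N(x)\cap(-T(x))$ cannot be replaced by $N(x)$ in (8). Example 2 shows that the assumptions on $f$ cannot simply be dropped.

This proof is also local. If (6) holds, and the subgradient bound and (8) are assumed only in an open set $U$, we obtain an error bound at all $z$ with $\Pi(z)\in U$.

### 3.3 The constrained case

In this subsection only, $C$ is a closed convex set and $S\equiv C\cap\{f\le0\}$ is assumed nonempty. Normal cones, depth, strata and $\ell$ all refer to this set $S$. We write $\Pi_C$ and $T(x;C)$ for the projection onto $C$ and its tangent cone. The standing assumptions are those of [13, Theorem 2].

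**Theorem 3.** *Let $f$ be closed, proper and convex. Assume that $\Pi_C(\operatorname{dom}f)\subseteq\operatorname{dom}f$, or that $\{x\in C:f(x)<0\}\subseteq\operatorname{int}(\operatorname{dom}f)$. Let $\gamma\ge1$ and $\rho\in[0,1)$. Suppose that, for almost every $x\in C\cap f^{-1}(0)$ and all nonzero $d\in N(x)$ with $\delta(x;d)>\rho$,*

$$\max\{f'(x;d),\operatorname{dist}(d,T(x;C))\}\ge\gamma^{-1}\|d\|. \tag{9}$$

*Then*

$$\operatorname{dist}(z,S)\le\gamma(1-\rho^2)^{-\ell/2}\max\{f(z)_+,\operatorname{dist}(z,C)\}\quad\text{for all }z\in\mathbb R^n.$$

*Conversely, such a bound with constant $\gamma$ implies (9) for all $x\in C\cap f^{-1}(0)$ and $d\in N(x)$.*

**Proof.** Following [13], put $F\equiv\max\{f,\operatorname{dist}(\cdot,C)\}$. Its solution set is $S$, on which it vanishes. At $x\in C\cap f^{-1}(0)$, the left side of (9) equals $F'(x;d)$. The converse is therefore (F3).

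To apply Theorem 1 to $F$, it remains to check that $F'(x;d)\ge\|d\|$ when $x\in C$, $f(x)<0$ and $0\neq d\in N(x)$. If $x+td\notin\operatorname{dom}f$ for all $t>0$, then $F'(x;d)=\infty$.

Otherwise choose $t>0$ with $z\equiv x+td\in\operatorname{dom}f$, and let $x'\equiv\Pi_C(z)$. Under either assumption, $x+\tau(x'-x)\in S$ for small $\tau>0$, so $\langle d,x'-x\rangle\le0$. The projection inequality gives $\|x'-x\|^2\le t\langle d,x'-x\rangle$, and hence $x'=x$. Thus $d$ is normal to $C$ at $x$, and $F'(x;d)\ge\|d\|$. Q.E.D.

## 4 Special cases

We return to $S=\{f\le0\}$. In the three settings below, the boundary test uses only the *normal derivative* $c(x)\equiv f'(x;\nu(x))$ at regular points.

### 4.1 Local error bounds

Lewis and Pang asked for a useful characterization of local error bounds through normal cones. Zheng and Ng [21] gave one, which requires (5) with a common $\alpha$ at all nearby boundary points. For finite functions on $\mathbb R^n$, much less is needed.

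**Proposition 1.** *Let $f$ be finite and convex, and let $\bar x\in S$. An error bound holds in some neighborhood of $\bar x$ if and only if (6) holds and there are $\alpha>0$ and an open set $U\ni\bar x$ such that*

$$c(x)\ge\alpha\quad\text{for $\mathcal H^{m-1}$-almost every }x\in U\cap\operatorname{rb}S .$$

*If $S$ is bounded, the same conditions with $U=\mathbb R^n$ characterize the global error bound.*

**Proof.** Necessity follows from (F3), since every neighborhood of $\bar x$ meets $\operatorname{ri}S$.

For sufficiency we may assume that $U$ is bounded, and that $U\supseteq S$ in the global case. Then $\partial f$ is bounded on $U$. Choose $r,R>0$ with

$$x^0+(M\cap r\mathbb B)\subseteq S,\qquad U\subseteq x^0+R\mathbb B .$$

Let $x\in U\cap\operatorname{rb}S$ be nonregular, so that $W'\equiv W(x)\cap M$ has dimension at least $2$. Let $v$ be the projection of $x^0-x$ onto $W(x)$. Then $v\in W'$ and $\|v\|\le R$. For every unit $w\in W'$ we have $x^0+rw\in S$, and hence $v+rw\in P(x)$.

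Given a unit $d\in N(x)$, choose such a $w$ with $\langle w,d\rangle=0$ and $\langle w,v\rangle\ge0$. By (3),

$$\delta(x;d)\le\frac{\|v\|}{\sqrt{\|v\|^2+r^2}}\le\frac{R}{\sqrt{R^2+r^2}}\equiv\rho<1 .$$

For this $\rho$, Theorem 2 requires tests in $U\cap\operatorname{rb}S$ only at regular points. At those points $\nu(x)\in N(x)\cap(-T(x))$. The local form of Theorem 2 now gives an error bound on $\Pi^{-1}(U)$. This set is a neighborhood of $\bar x$, and it is all of $\mathbb R^n$ in the global case. Q.E.D.

### 4.2 Solution sets with interior

Assume that $\operatorname{int}S\neq\emptyset$ and $S\ne\mathbb R^n$, and allow $f$ to be extended valued. Put

$$a(f)\equiv\inf_{z\notin S}\frac{f(z)}{\operatorname{dist}(z,S)},\qquad b(f)\equiv\operatorname*{ess\,inf}_{x\in\operatorname{bd}S}c(x),$$

where the essential infimum refers to $\mathcal H^{n-1}$. Thus $1/a(f)$ is the best constant in (1).

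For $x\in\operatorname{bd}S$, let $E(x)$ be the set of limits of $\nu(x^j)$ along sequences of regular points with $\langle\nu(x^j),x-x^j\rangle\to0$. This is a compact set of unit vectors in $N(x)$. Define

$$\kappa(S)\equiv\inf\Big\{\max_{u\in E(x)}\langle u,d\rangle:\ x\in\operatorname{bd}S,\ d\in N(x),\ \|d\|=1\Big\}.$$

**Proposition 2.** *With the convention $0\cdot\infty=0$, we have*

$$\kappa(S)\,b(f)\le a(f)\le b(f)=\inf_{x\in\operatorname{bd}S}\ \sup_{d\in N(x),\,\|d\|=1}f'(x;d). \tag{10}$$

*For each such $S$, each of the two inequalities is an equality for some finite convex $f$ with solution set $S$ and $b(f)=1$.*

**Proof.** The inequality $a(f)\le b(f)$ follows from (F3), and it is an equality for $f=\operatorname{dist}(\cdot,S)$.

Define the finite convex function

$$f_S(z)\equiv\sup\{\langle\nu(x),z-x\rangle:x\text{ regular}\}\le\operatorname{dist}(z,S).$$

For $x\in\operatorname{bd}S$, the set $E(x)$ contains the unit vector on each extreme ray of $N(x)$. This follows from Lemma 1 with $k=1$, and it is trivial if $n=1$. Since $N(x)$ is pointed, $E(x)$ generates $N(x)$. Moreover,

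$$f_S(z)\ge\langle u,z-x\rangle\quad\text{for all }u\in E(x). \tag{11}$$

Taking $x=\Pi(z)$, we see that $f_S>0$ outside $S$. So $f_S$ has solution set $S$ and vanishes on $\operatorname{bd}S$.

We claim that $f_S'(x;d)=\max_{u\in E(x)}\langle u,d\rangle$ for $x\in\operatorname{bd}S$. One inequality follows from (11). For the other, let $t_j\downarrow0$ and choose regular points $x^j$ with

$$\langle\nu(x^j),x-x^j\rangle+t_j\langle\nu(x^j),d\rangle\ge f_S(x+t_jd)-t_j^2 .$$

The first term is nonpositive and the right side tends to $0$, so the first term tends to $0$. Every cluster point $u$ of $\nu(x^j)$ therefore lies in $E(x)$ and satisfies $\langle u,d\rangle\ge f_S'(x;d)$. This proves the claim. Hence $b(f_S)=1$, and Theorem 1 with $\rho=0$ gives $a(f_S)=\kappa(S)$.

Now let $0<\beta<b(f)$. By Lemma 3, $\mathcal H^{n-1}$-almost every regular point is $\beta$-good. By Lemma 2(a), every regular point is. Thus $g\ge\beta f_S$, which gives $a(f)\ge\beta\kappa(S)$.

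Together with (11), the inequality $g\ge\beta f_S$ also gives $f'(x;u)\ge\beta$ for all $x\in\operatorname{bd}S$ and $u\in E(x)$. So the inf–sup in (10) is at least $b(f)$. The reverse inequality is clear on restricting the infimum to regular points. Q.E.D.

**Remark.** The closing section of [13] suggests obtaining the error bound constant from an inf–sup of the form in (10). The inner supremum there may be a misprint for an infimum. Read literally, the suggestion is settled by Proposition 2 for sets with interior. Positivity of the inf–sup implies a global error bound for all $f$ with solution set $S$ exactly when $\kappa(S)>0$. The set in Example 1 has $\kappa(S)=0$.

### 4.3 Integrable normal derivatives

For bounded $S$, Proposition 1 asks that $1/c$ be essentially bounded. Integrability of a power of $1/c$ still gives a Hölderian bound. The argument is of the kind used by Vitale [19] and Groemer [7] to compare $L^p$ and uniform distances between convex bodies.

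**Proposition 3.** *Let $f$ be finite and convex, let $S$ be bounded with $m\ge1$, and assume (6). Suppose that*

$$\int_{\operatorname{rb}S}c^{-p}\,d\mathcal H^{m-1}<\infty\quad\text{for some }p\in(0,\infty).$$

*Then there is $\gamma>0$ such that*

$$\operatorname{dist}(z,S)\le\gamma\left(f(z)_++f(z)_+^{\,q}\right)\quad\text{for all }z\in\mathbb R^n,\qquad q\equiv\frac{p}{p+m-1}.$$

*For $m=n\ge2$, no larger exponent is valid for all such $f$.*

**Proof.** Translate so that $x^0=0$, and choose $r,R>0$ with $M\cap r\mathbb B\subseteq S\subseteq R\mathbb B$. The positive constants $K_i$ below do not depend on $z$.

At a regular point $x$, the maximum defining $h(x;\nu(x))=c(x)$ is attained at a vector in $c(x)\nu(x)+M^\perp$. Hence

$$g(z)\ge c(x)\langle\nu(x),z-x\rangle\quad\text{for all }z\in M .$$

Let $z=(1+\tau)\bar x$ with $\bar x\in\operatorname{rb}S$ and $0<\tau\le1$. If $x$ is regular and $\|x-\bar x\|\le\tau r/4$, then

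$$\langle\nu(x),z-x\rangle=\tau\langle\nu(x),x\rangle+(1+\tau)\langle\nu(x),\bar x-x\rangle\ge\tau r/2 .$$

Such points $x$ form a set of $\mathcal H^{m-1}$-measure at least $K_1\tau^{m-1}$, because the radial projection of $\operatorname{rb}S$ onto the unit sphere of $M$ is bi-Lipschitz. Therefore

$$\int_{\operatorname{rb}S}c^{-p}\,d\mathcal H^{m-1}\ge K_1\tau^{m-1}\left(\frac{\tau r}{2g(z)}\right)^p .$$

Since $\operatorname{dist}(z,S)\le\tau R$, we conclude that $\operatorname{dist}(z,S)\le K_2\,g(z)^q$ for all $z\in2S$.

Next let $\operatorname{dist}(z,S)\le r$, and let $z'$ be the projection of $z$ onto $M$. Then $z'\in2S$. By (7), $\beta_0\|z-z'\|\le g(z)$. Since $g$ is Lipschitz on $S+r\mathbb B$, it follows that $g(z')\le K_3\,g(z)$. The triangle inequality gives the required bound at $z$.

Finally, $g$ has a positive minimum $\mu$ on the compact set $\{z:\operatorname{dist}(z,S)=r\}$. If $\operatorname{dist}(z,S)>r$, convexity along the segment from $\Pi(z)$ to $z$ gives $g(z)\ge(\mu/r)\operatorname{dist}(z,S)$.

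For sharpness, take $\eta>0$ and $0<\lambda<(n-1)/p$. Define

$$S\equiv\{(\xi,t)\in\mathbb R^{n-1}\times\mathbb R:\|\xi\|^{1+\eta}\le t\le1\},\qquad f(z)\equiv\sup_{x\text{ regular}}\|x\|^\lambda\langle\nu(x),z-x\rangle .$$

This function is finite and convex. Its solution set is $S$, because that of $f_S$ is, and the boundary is $C^1$ near the origin, where the weight vanishes. Also $c(x)\ge\|x\|^\lambda$, so $c^{-p}$ is integrable.

The point $z=(0,-\tau)$, $\tau>0$, has distance $\tau$ from $S$. A regular point $x$ contributes a positive value to $f(z)$ only if $x=(\xi,\|\xi\|^{1+\eta})$ with $\eta\|\xi\|^{1+\eta}<\tau$. In that case $\langle\nu(x),z-x\rangle\le\tau$. Hence $f(z)=O(\tau^{1+\lambda/(1+\eta)})$, and any valid exponent is at most $(1+\lambda/(1+\eta))^{-1}$. Now let $\eta\downarrow0$ and $\lambda\uparrow(n-1)/p$. Q.E.D.

## 5 Conclusions and Open Questions

For a closed proper convex function on $\mathbb R^n$, the existence of a global error bound is decided by the normals of depth near $1$, at almost every point of each stratum. The shallower normals affect only the size of the constant, and Theorem 1 gives the exact worst case.

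Three questions remain. First, we have proved that the factor $(1-\rho^2)^{-\ell/2}$ is sharp only for $\dim S=n$, and we have not determined the best factor for each smaller dimension. Second, for a given unbounded set $S$, it would be useful to identify a smallest family of normals that decides the error bound for every $f$ with that solution set. Third, the sharp factor grows without bound with $n$ when $\rho>0$, so no dimension-free version of Theorem 1 exists in that range. Whether the case $\rho=0$ has an analogue in Hilbert space, with a suitable notion of negligible set, is left open.
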